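# Distribution-Free Generalization of Lagrangian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian support vector machine (LSVM) owes its simplicity to a squared error penalty, which can turn every training point into a support vector. We determine what this penalty does to generalization. Let $m$ independent points be drawn from an **arbitrary** distribution in a $d$-dimensional feature space, and let the classifier's output be clipped to $[-1,1]$. We compare the expected squared test error of LSVM with the best regularized squared hinge risk, taken with leading constant one. In the worst case the difference has the exact order
$$\frac dm\,\min\Big\{\log\frac md,\ \log\log\rho\Big\},$$
provided that $d\ge5$ and that $m/d$ and $\rho$ exceed an absolute constant. Here $\rho$, which may be infinite, bounds the error weight times the squared norm of a point. The lower bound already holds for misclassification of separable data, where the 1-norm machine has error $O(d/m)$.

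We then remove the logarithms. A 1-norm machine whose margins are drawn at random from $[-1,1]$ comes within $8d/(m+1)$ of the same benchmark, in expectation, for every distribution. This order is optimal among all learning methods, and it is attained by solving one bound-constrained quadratic program. For nonlinear kernels, $d$ can be replaced by a constant times the effective dimension. We also give a kernel classifier whose expected number of support vectors is at most twice that dimension.

## 1. Introduction

Support vector machines (SVMs) come with an unusually simple statistical guarantee. The expected test error is at most the expected fraction of support vectors, which gives $d/(m+1)$ for a hard margin in $d$ dimensions (Vapnik, 1998). This bound contains no logarithm and assumes nothing about the size of the data.

Mangasarian and Musicant (2001) obtained their LSVM algorithm by squaring the error variables and regularizing the offset. The classical guarantee then says little. On their Tic Tac Toe dataset, for example, every training point is a support vector. They reported that test accuracy did not suffer, cautioned that the squared penalty might be less robust, and asked for ways to reduce the number of support vectors. In this work we settle the worst-case expected generalization of their formulation, and we give a machine that improves on it optimally.

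Our upper bounds are *exact oracle inequalities*. They bound the expected test error by the best regularized risk, with constant one, plus a remainder. The constant matters when no plane fits the data well, because any larger constant leaves a gap that does not vanish with $m$. We prove the following.

1. On every dataset, the clipped leave-one-out error of LSVM exceeds its training error by $O(d_S\log\log\rho)$ for large $\rho$. Here $d_S\le d$ is the effective dimension of the support vectors, however many there are (Theorem 2).
2. For independent points, the worst-case remainder of LSVM has the order displayed in the abstract, under the restrictions stated there (Theorems 3 and 4).
3. A *dithered* machine has remainder at most $8d/(m+1)$ for every distribution (Theorem 5).

The closest earlier results concern least squares. Forster and Warmuth (2002) obtained a distribution-free remainder $O(d/m)$ for a modified least squares predictor, and Mourtada et al. (2022) did so for clipped least squares. Their benchmark is the least squares risk, which can be large even on separable data, and their proofs use the closed formula for deleting a point. For SVMs such a formula holds only if the deletion leaves the other support vectors unchanged, which is the assumption behind the span rule (Vapnik and Chapelle, 2000).

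Without that assumption, the leave-one-out method of Zhang (2003) multiplies the training error by a factor that grows with $\rho$. The fast rates of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) need bounds on both the points and the classifier when applied to our loss. The oracle inequalities with fast rates in Steinwart and Christmann (2008) use bounded kernels and a leading constant larger than one. Hanneke and Kontorovich (2026) give sharp margin bounds for separable data.

Distribution-free remainders with a logarithm can be obtained by aggregation. Rakhlin et al. (2017) aggregate over covers of exponential size, which even allows a clipped benchmark. Qian et al. (2024) use exponential weights for several other unbounded losses. To our knowledge, no method was previously known to attain remainder $O(d/m)$ against the squared hinge risk for all distributions.

Section 2 states the formulation. Section 3 proves the upper bounds for LSVM, and Section 4 proves the matching lower bound. Section 5 introduces the dithered machine, and Section 6 uses it to reduce the number of support vectors of a kernel classifier.

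We close with notation. A prime denotes transposition or an inner product, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones and $I$ is an identity matrix. For a real number $t$ we put $t_+:=\max\{t,0\}$ and $[t]:=\max\{-1,\min\{t,1\}\}$. The principal submatrix of $K$ indexed by $T$ is $K_{TT}$. The letters $c$ and $C$ denote positive absolute constants.

## 2. The Lagrangian Support Vector Machine and Its Risk

A point $x$ has a label $s=\pm1$ and a feature vector $\phi(x)$ in a Hilbert space of dimension $d\le\infty$. We put $h:=s\phi(x)$. For the linear machine in $R^n$ we have $\phi(x)=(x,-1)$ and $d=n+1$, so the offset is the last component of $w$ below. Given $h_1,\dots,h_m$ and $\nu>0$, LSVM computes the minimizer of
$$J(w):=\sum_i(1-h_i'w)_+^2+\frac{\|w\|^2}{\nu}.\tag{1}$$
If $H$ has rows $h_i'$ and $K:=HH'$, the dual problem is to minimize $\frac12u'(I/\nu+K)u-e'u$ over $u\ge0$.

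We measure test error by
$$R(w):=\mathbb E\,\psi(h'w),\qquad \psi(t):=(1-[t])^2=\min\{(1-t)_+,2\}^2.$$
This is the mean squared difference between the label and the clipped output, and it bounds the probability of misclassification. It is at least the Bayes value $R_*:=\mathbb E(s-\mathbb E[s|x])^2$. Our benchmark is
$$R_\nu:=\inf_w\Big\{\mathbb E(1-h'w)_+^2+\frac{\|w\|^2}{\nu(m+1)}\Big\}.\tag{2}$$

The *effective dimension* of a set $T$ of points is
$$d_T:=\operatorname{tr}\big(K_{TT}(I/\nu+K_{TT})^{-1}\big)\le\min\{d,|T|\}.$$
It increases with $T$. We write $d_K$ for its value on the whole dataset, and $\bar d$ for the expectation of $d_K$ over $m+1$ independent points. No moment assumption is needed for these definitions.

Two standard facts connect datasets with distributions. Take $m+1$ independent points, and let $w^{(i)}$ be the output of a permutation-invariant rule, possibly randomized, when point $i$ is withheld. Then
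$$\mathbb E\sum_{i=1}^{m+1}\psi(h_i'w^{(i)})=(m+1)\,\mathbb E R(w^{(m+1)}),\qquad \mathbb E\min J\le(m+1)R_\nu.\tag{3}$$

Replacing $h$ by $\sqrt\nu\,h$ reduces every statement to the case $\nu=1$. We do so in all proofs.

## 3. Leave-One-Out and Risk Bounds for LSVM

Let $w$ minimize (1), and let $w^{(i)}$ minimize it with point $i$ deleted. Define
$$y_j:=(1-h_j'w)_+,\qquad y_j^{(i)}:=(1-h_j'w^{(i)})_+,\qquad a_i:=y_i^{(i)}-y_i.$$
The support vectors are $S:=\{j:y_j>0\}$.

A support vector with a small error may stop being one after a deletion, so its curvature cannot be relied upon. We handle this by weighting each support vector by its error.

**Lemma 1 (Effect of Deleting a Point)** *For every dataset, $0\le a_i\le\nu\|h_i\|^2y_i$. Moreover, for every $\tau>0$,*
$$\sum_{i:\,0<y_i\le\tau}\min\Big\{1,\frac{y_ia_i}{\tau^2}\Big\}\le2d_S.\tag{4}$$

**Proof** The optimality conditions are $w=\sum_jy_jh_j$ and $w^{(i)}=\sum_{j\ne i}y_j^{(i)}h_j$. If $y_i=0$, then $w^{(i)}=w$ and $a_i=0$. Otherwise put $\Delta:=w-w^{(i)}$ and $t_j:=h_j'\Delta$. Subtracting the two conditions and multiplying by $\Delta$ gives
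$$\|\Delta\|^2+\sum_{j\ne i}(y_j^{(i)}-y_j)t_j=y_it_i.$$
The $j$-th summand equals $t_j^2$ if both errors are positive, and $\max\{y_j,y_j^{(i)}\}|t_j|$ otherwise. Hence $t_i\ge0$, so $t_i=a_i$, and
$$\|\Delta\|^2+\sum_{j\ne i}\min\big\{t_j^2,\ \max\{y_j,y_j^{(i)}\}|t_j|\big\}\le y_ia_i.\tag{5}$$
The first claim follows from $a_i^2\le\|h_i\|^2\|\Delta\|^2\le\|h_i\|^2y_ia_i$.

We need an elementary inequality. If $X^2=\|\Delta\|^2+\sum_jv_j^2$ with $X\ge0$, then every $|v_j|\le X$, and therefore
$$\|\Delta\|^2+\sum_j\min\{v_j^2,\tau|v_j|\}\ge\min\{X^2,\tau X\}.\tag{6}$$

Now let $T:=\{j:0<y_j\le\tau\}$, and for $i\in T$ put
$$G:=I+\sum_{j\in T}\frac{y_j^2}{\tau^2}h_jh_j',\qquad \ell_i:=\frac{y_i^2}{\tau^2}h_i'G^{-1}h_i.$$
Since $G\preceq I+\sum_{j\in S}h_jh_j'$, we have $\sum_{i\in T}\ell_i=\operatorname{tr}(I-G^{-1})\le d_S$.

Fix $i\in T$ with $\beta:=y_ia_i/\tau^2>0$. Put $v_j:=y_jt_j/\tau$ and $X^2:=\|\Delta\|^2+\sum_{j\in T\setminus\{i\}}v_j^2$. By (5) and (6), $\min\{X^2,\tau X\}\le\tau^2\beta$, so $X^2\le\tau^2\max\{\beta,\beta^2\}$. Also $v_i=\tau\beta$ and $\Delta'G\Delta=X^2+v_i^2$. The Cauchy-Schwarz inequality gives
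$$\ell_i\ge\frac{v_i^2}{X^2+v_i^2}\ge\frac12\min\{1,\beta\}.$$
Summing over $i$ proves (4). □

A single application of (4) controls all errors between about $\tau^2$ and $\tau$. This is the source of the iterated logarithm. Put $\Lambda(\rho):=\lceil\log_2\log_2(4+4\rho)\rceil$.

**Theorem 2 (Leave-One-Out Bound)** *For every dataset with $\nu\|h_i\|^2\le\rho$ for all $i$,*
$$\sum_i\psi(h_i'w^{(i)})\le\sum_iy_i^2+36\,\Lambda(\rho)\,d_S.$$

**Proof** Let $\eta_i:=\min\{y_i+a_i,2\}^2-y_i^2$. We must bound $\sum_i\eta_i$. We have $\eta_i\le0$ unless $0<y_i<2$, and always $\eta_i\le4\min\{1,a_i\}$.

Put $\tau_k:=4\cdot2^{-2^k}$, so that $\tau_0=2$ and $\tau_{k+1}=\tau_k^2/4$. If $\tau_{k+1}<y_i\le\tau_k$, then $\eta_i\le16\min\{1,y_ia_i/\tau_k^2\}$. By (4), each such interval contributes at most $32d_S$. Thus, for $0<t\le1$,
$$\sum_{i:\,y_i>t}\eta_i\le32\,d_S\,\lceil\log_2\log_2(4/t)\rceil.\tag{7}$$
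This inequality uses no bound on the points.

Take $t=1/(1+\rho)$. If $y_i\le t$, then $a_i\le\rho y_i$ gives both $\eta_i\le1$ and $\eta_i\le(2+\rho)y_ia_i\le2y_ia_i/t^2$. By (4), these points contribute at most $4d_S$. □

For random data the factor $\Lambda(\rho)$ eventually stops growing, even if the points are unbounded.

**Theorem 3 (Oracle Inequality for LSVM)** *Let $w$ be the LSVM solution for $m$ independent points from any distribution.*

*(i) If $\nu\|h\|^2\le\rho$ almost surely, then $\ \mathbb ER(w)\le R_\nu+36\,\Lambda(\rho)\,\bar d/(m+1)$.*

*(ii) If $m\ge4d$, then with no bound on the points, $\ \mathbb ER(w)\le R_\nu+C\frac dm\log\frac md$.*

**Proof** Part (i) follows from Theorem 2 and (3).

For (ii), take $m+1$ points and let $i=m+1$. By (3) and symmetry it suffices to bound $\mathbb E\eta_i$. Put $t:=\sqrt{d/m}$. By (7) and symmetry, the event $y_i>t$ contributes at most $C\frac dm\log\frac md$. The event $y_i^{(i)}\le3t$ contributes at most $9d/m$. Since $\eta_i\le4$, it remains to bound the probability that
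$$y_i\le t\quad\text{and}\quad y_i^{(i)}>3t.\tag{8}$$

Let $T:=\{j\le m:y_j^{(i)}>3t\}$, and write $G_B:=I+\sum_{j\in B}h_jh_j'$. Choose $B\subseteq T$ of size $\min\{2d,|T|\}$ to maximize $\det G_B$. We claim that $h_j'G_B^{-1}h_j\le1$ for all $j\in T$. This is clear for $j\in B$. If it failed for another $j$, adding $j$ to $B$ would more than double the determinant. The $2d+1$ numbers $h_k'G_{B\cup\{j\}}^{-1}h_k$, $k\in B\cup\{j\}$, sum to at most $d$. Deleting the point with the smallest of them would retain more than half of the determinant, which contradicts the choice of $B$.

Consequently the set
$$W:=\{h:\ 1-h'w^{(i)}>3t,\ \ h'G_B^{-1}h>1\}$$
is determined by the first $m$ points and contains none of them.

Under (8) it does contain $h_i$. Otherwise $X:=(\Delta'G_B\Delta)^{1/2}\ge a_i>2t$. But (5) and (6) give $\min\{X^2,3tX\}\le y_ia_i\le tX$, which is impossible.

It remains to bound the expected probability of $W$. For a fixed index set $B$, condition on the points in $B$. The possible sets $W$ are then intersections of one fixed set with halfspaces, so their VC dimension is at most $d+1$. At least $m/2$ independent points remain. By the $\epsilon$-net theorem (Blumer et al., 1989), the probability that these points miss some such set of probability greater than $\epsilon$ is at most $2(6m/d)^{d+1}2^{-\epsilon m/4}$. There are at most $(2m/d)^{2d}$ index sets $B$. A union bound and integration over $\epsilon$ give $\mathbb P(h_i\in W)\le C\frac dm\log\frac md$. □

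## 4. A Matching Lower Bound

Neither logarithmic factor in Theorem 3 can be removed.

**Theorem 4 (Lower Bound for LSVM)** *Let $d\ge5$, $m\ge Cd$, $\rho\ge C$ and $\nu>0$. There are a distribution of $h\in R^d$ with $\nu\|h\|^2\le\rho$, and a vector $w^*$ with $h'w^*\ge1$ almost surely and $\|w^*\|^2\le\nu d$, such that the expected misclassification probability of LSVM is at least*
$$c\,\frac dm\,\min\Big\{\log\frac md,\ \log\log\rho\Big\}.$$
*The same lower bound holds for $\mathbb ER(w)-R_\nu$.*

We make the solution descend a tree of depth $L$. Each node is a possible data point, and the number of times it occurs in the sample selects the next node. Every node on the path that does not occur is misclassified.

**Proof** We first work in $R^5$.

*Step 1: The tree and its scales.* The leaves are the sequences $\sigma=(\sigma_1,\dots,\sigma_L)$ of nonnegative integers with sum at most $2L$. Number them $1,\dots,N$ lexicographically, and note that $2L+1\le N\le8^L$. For $1\le k\le L$, a node of level $k$ is a prefix $v$ of length $k-1$. The leaves below $v$ form an interval, whose first index we call $\alpha(v)$.

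For a large absolute constant $C_0$ put
$$r_1=\epsilon_1:=N^{-C_0},\qquad r_{k+1}:=r_k^7,\qquad \epsilon_{k+1}:=r_k^4\epsilon_k,\qquad \zeta_{kj}:=\frac{2r_k}{j+r_k}.$$
We write $a\lesssim b$ if $|a|\le N^Cb$, with $C$ independent of $C_0$ and $L$. Any quantity $\lesssim r_1$ is thus as small as we wish. The definitions give
$$\epsilon_k\ge r_k,\qquad \epsilon_k^2\le r_1r_k,\qquad \frac{r_l}{\epsilon_l}\le\frac{r_k^3}{\epsilon_k}\ \ (l>k),\qquad j\zeta_{kj}=r_k(2-\zeta_{kj}).\tag{9}$$
Also $\zeta_{k0}=2$, and $r_k\lesssim|\zeta_{kj}-\zeta_{kl}|\le2$ for distinct $j,l\le2L$.

*Step 2: A convex polygonal line.* Suppose that leaves $i$ and $i+1$ first differ at position $k$, below the node $v$. Their entries there are $j$ and $j+1$ for some $j$. Starting from $p_1:=0$, define points in $R^2$ by
$$p_{i+1}-p_i:=\frac{\epsilon_k(\zeta_{kj}-\zeta_{k,j+1})}{i-\alpha(v)+\frac12}\,(1,i).$$
We call this an edge of level $k$. Its length $\lambda$ satisfies $r_k\epsilon_k\lesssim\lambda\lesssim\epsilon_k$. To a node $v$ of level $k$ attach the affine function
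$$z_v(p):=2-\epsilon_k^{-1}\big(\tfrac12-\alpha(v),\,1\big)\cdot(p-p_{\alpha(v)}).$$
The value $z_v(p_i)$ is $2$ at $i=\alpha(v)$, and it decreases as $i$ moves away in either direction. An edge of length $\lambda$ lowers it by $\lambda/\epsilon_k$, up to a factor $N^{\pm C}$. The level-$k$ edges below $v$ lower it by exactly $\zeta_{kj}-\zeta_{k,j+1}$. Leaving the interval of $v$ requires an edge of some level $l<k$, and $r_l\epsilon_l/\epsilon_k\ge r_l^{-3}$. Hence
$$z_v(p_\sigma)-\zeta_{k\sigma_k}\lesssim r_k^4\ \text{ if $\sigma$ is below $v$},\qquad z_v(p_\sigma)<0\ \text{ otherwise}.\tag{10}$$

Write $z_k^\sigma$ for the function at the level-$k$ node above $\sigma$, and put $y_k^\sigma:=z_k^\sigma(p_\sigma)$. By (10), $y_k^\sigma>0$ and $\sigma_ky_k^\sigma\lesssim r_k$. Define
$$E_\sigma:=\sum_k\sigma_k\Big(\zeta_{k\sigma_k}-\tfrac12(y_k^\sigma)^2\Big),\qquad U_\sigma:=\sum_k\sigma_ky_k^\sigma(1-y_k^\sigma).$$

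*Step 3: Comparing two leaves.* Let $\sigma$ and $\pi$ first differ at position $k$, and put $\theta:=|\zeta_{k\sigma_k}-\zeta_{k\pi_k}|$. Then $r_k\lesssim\theta$ and $\|p_\pi-p_\sigma\|\lesssim\epsilon_k\theta$. Let
$$\Gamma:=E_\pi-E_\sigma+\sum_l\sigma_ly_l^\sigma\big(z_l^\sigma(p_\pi)-y_l^\sigma\big).$$
We claim that
$$\Gamma-\tfrac12r_k\theta^2\lesssim r_1r_k\theta^2,\qquad \|p_\pi-p_\sigma\|^2+(E_\pi-E_\sigma)^2+(U_\pi-U_\sigma)^2\lesssim r_1r_k\theta^2.\tag{11}$$
The bound on $p_\pi-p_\sigma$ follows from (9). For the rest, consider the contribution of each level $l$.

- *Levels $l<k$.* The nodes and entries of the two leaves agree, and $y_l^\pi-y_l^\sigma\lesssim\epsilon_k\theta/\epsilon_l\le r_{k-1}^4\theta$. The contribution to $\Gamma$ is $-\frac12\sigma_l(y_l^\pi-y_l^\sigma)^2$. The contributions to the differences of $E$ and $U$ are $\lesssim r_{k-1}^4\theta$. These bounds suffice because $r_{k-1}^8\le r_1r_k$.

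- *Levels $l>k$.* The summands of $E$ and $U$ are $\lesssim r_k^7$. By (9), the remaining term of $\Gamma$ is $\lesssim r_l\epsilon_k\theta/\epsilon_l\le r_k^3\theta\lesssim r_k^2\theta^2$.

- *Level $k$.* Replacing each $y$ by the corresponding $\zeta$ causes an error $\lesssim r_k^4\lesssim r_k^2\theta^2$. By (9), the summand of $E$ becomes $f(\zeta):=\frac12r_k(2-\zeta)^2$, and $\sigma_k\zeta$ becomes minus the derivative of $f$. The contribution to $\Gamma$ is then the Taylor remainder of $f$, which is $\frac12r_k\theta^2$. The summand of $U$ becomes $r_k(2-\zeta)(1-\zeta)$. Thus this level changes $E$ and $U$ by $\lesssim r_k\theta$.

This proves (11).

*Step 4: The data points.* Put $\xi_\sigma:=\frac12+2E_\sigma-U_\sigma$ and
$$w_\sigma:=\Big(p_\sigma,\ \frac1{10},\ \frac{1-\xi_\sigma}{10},\ \omega_\sigma\Big)\in R^5,$$
where $\omega_\sigma>0$ is determined by
$$\|w_\sigma\|^2=\xi_\sigma(1-\xi_\sigma)+U_\sigma.\tag{12}$$
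Since $\|p_\sigma\|,E_\sigma,U_\sigma\lesssim r_1$, the number $\omega_\sigma^2$ is close to $\frac14-\frac1{100}-\frac1{400}$. Hence $w_\sigma$ is well defined, and it is a Lipschitz function of $(p_\sigma,E_\sigma,U_\sigma)$ with an absolute constant.

We use an *anchor* point $h_0:=(0,0,0,10,0)$ and a *filler* point $(0,0,20,0,0)$. For each node $v$ we use the *node* point $h_v$, supported on the first three coordinates, for which $1-h_v'w=z_v(p)$ whenever $w=(p,\frac1{10},\cdot,\cdot)$. At level $k$ its norm is $\lesssim1/\epsilon_k$. With $h_k^\sigma$ the level-$k$ node point above $\sigma$, define
$$g_\sigma:=w_\sigma-\xi_\sigma h_0-\sum_k\sigma_ky_k^\sigma h_k^\sigma.$$
Then $\|g_\sigma\|\lesssim1$, and (12) says that $g_\sigma'w_\sigma=0$.

The quadratic $q(w):=\frac12\|w\|^2+\frac12(1-h_0'w)^2$ has gradient $w_\sigma-\xi_\sigma h_0$ at $w_\sigma$. Its value there is $\frac12(\xi_\sigma+U_\sigma)=\frac14+E_\sigma$. Expanding $q$ and using (11), we obtain for $\pi\ne\sigma$
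$$g_\sigma'w_\pi=g_\sigma'(w_\pi-w_\sigma)\ge\Gamma-51\|w_\pi-w_\sigma\|^2\ge\tfrac14r_k\theta^2\ge r_L^4.\tag{13}$$

Our last points are the *leaf* points $r_L^{-10}g_\sigma$. Every point now has norm at most $r_L^{-11}$, and $\log\log r_L^{-22}=O(L)$.

Put $w^*:=\frac32(w_{(1,\dots,1)}+w_{(2,\dots,2)})$, so that $\|w^*\|\le2$. The anchor, filler and node points have inner product at least $\frac13$ with each of these two vectors. Together with (13), this gives $h'w^*\ge1$ for every point $h$.

*Step 5: The LSVM solution.* Say that a sample *follows* $\sigma$ if it contains the anchor exactly once, each $h_k^\sigma$ exactly $\sigma_k$ times, and the leaf point of $\sigma$ at least once. All other multiplicities are arbitrary.

For such a sample let $\Phi$ be $J/2$ without the terms of the leaf points. By (10), $\nabla\Phi(w_\sigma)=g_\sigma$. Since $t+\frac12(1-r_L^{-10}t)_+^2\ge0$ for all real $t$, strong convexity gives
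$$\tfrac12J(w)\ge\Phi(w_\sigma)+\tfrac12\|w-w_\sigma\|^2\quad\text{for all }w.$$
At $w_\sigma+r_L^6w^*$, all leaf errors vanish by (13), and no other error is larger than at $w_\sigma$. So $J/2$ is at most $\Phi(w_\sigma)+4r_L^6$ there. The LSVM solution is therefore within $3r_L^3$ of $w_\sigma$. If $\sigma_k=0$, then (10) shows that its inner product with $h_k^\sigma$ is close to $-1$, so that point is misclassified.

*Step 6: The distribution.* Let $L:=\lfloor c\min\{\log(m/d),\log\log\rho\}\rfloor$, with $c$ so small that $d\,32^L\le m$ and $r_L^{-22}\le\rho$. The hypotheses let us assume that $L$ exceeds any fixed constant.

Place $\lfloor d/5\rfloor$ copies of the construction in disjoint coordinates. Problem (1) splits over the copies, and the combined separator has squared norm at most $d$. Each copy has at most $32^L$ anchor, node and leaf points. Give each of them probability $1/m$, and give the remaining probability to one filler.

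In a given copy, reveal the multiplicity of the anchor, then that of the root, then that of the child selected by the root's multiplicity, and so on down to a leaf point. As long as the revealed multiplicities sum to at most $2L+1$, the next one is binomial and within total variation distance $O(L/m)$ of a Poisson variable with mean one. Up to an error $O(L^2/m)$, we may therefore treat them as independent Poisson variables.

The anchor then occurs once and the leaf point occurs at least once with probability $\exp(-1)(1-\exp(-1))>0.23$. By the law of large numbers, with probability tending to one, the $L$ node multiplicities sum to at most $2L$ and at least $L/3$ of them vanish. So with probability at least $1/5$, the sample follows a leaf with at least $L/3$ zero entries.

By Step 5, the expected misclassification probability is at least $\lfloor d/5\rfloor L/(15m)$. The last assertion of the theorem follows because $R_\nu\le d/(m+1)$ and $L$ is large. □

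The example carries over to the linear machine with offset, for $n\ge5$ and all sufficiently small $\nu$. Take $x=sh/\sqrt\nu$ with a random sign $s$. After normalization the offset coordinate has size $\sqrt\nu$, and the solution depends continuously on the data.

The extra factor is caused by the squared penalty. On the same distribution, consider the machine that minimizes $\nu\sum_i(1-h_i'w)_++\frac12\|w\|^2$. By duality its multipliers satisfy $e'u\le\|w^*\|^2\le\nu d$, so at most $d$ of them equal $\nu$. An extreme dual solution has at most $d$ multipliers strictly between $0$ and $\nu$. The classical bound therefore gives this machine an expected error of at most $2d/(m+1)$.

## 5. DSVM (Dithered Support Vector Machine) Algorithm

The construction of Section 4 needs errors that are tuned very precisely. Random margins prevent such tuning. They also reproduce the squared penalty on average, because for $b$ uniform on $[-1,1]$,
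$$\chi(t):=\mathbb E\,4(b-t)_+=\begin{cases}(1-t)_+^2,&t\ge-1,\\-4t,&t<-1,\end{cases}\qquad \psi(t)\le\chi(t)\le(1-t)_+^2.\tag{14}$$
The function $\chi$ is the modified Huber loss of Zhang (2004).

DSVM draws independent uniform margins $b_1,\dots,b_m\in[-1,1]$ **once**, and returns the minimizer $\tilde w$ of
$$\tilde J(w):=4\sum_i(b_i-h_i'w)_++\frac{\|w\|^2}{\nu}.\tag{15}$$
Equivalently, $\tilde w=H'u$, where $u$ solves
$$\min_{0\le u\le2\nu e}\ \tfrac12u'Ku-b'u.\tag{16}$$
Like the LSVM dual, this problem has no equality constraint. Unlike it, it has upper bounds.

Smooth losses have been written as averages of piecewise linear ones before (Schervish, 1989; Berthet et al., 2020). Counting interpolated points is also familiar from quantile regression, where it gives degrees of freedom (Li et al., 2007) and coverage bounds (Gibbs et al., 2025). The new observation is that, with one random margin per point, the probability of interpolating a point controls its leave-one-out gap.

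**Theorem 5 (Oracle Inequality for DSVM)** *For every dataset and every $\nu>0$, with expectation over the margins,*
$$\mathbb E\sum_i\psi(h_i'\tilde w^{(i)})\le\min_w\Big\{\sum_i\chi(h_i'w)+\frac{\|w\|^2}{\nu}\Big\}+8\min\{d,3d_K\}.\tag{17}$$
*Consequently, for $m$ independent points from any distribution,*
$$\mathbb ER(\tilde w)\le R_\nu+\frac{8\min\{d,3\bar d\}}{m+1}.\tag{18}$$
*This remains true with $\chi$ in place of the squared hinge in (2).*

**Proof** Let $F:=\{i:h_i'\tilde w=b_i\}$. Fix $i$ and all margins except $b_i$. For $0\le\theta\le1$, let $w(\theta)$ minimize (15) with its $i$-th term replaced by $-4\theta h_i'w$. Put $t(\theta):=h_i'w(\theta)$. This function is continuous and nondecreasing, it does not depend on $b_i$, and $t(0)=h_i'\tilde w^{(i)}$.

The optimality conditions give three cases:

- If $b_i<t(0)$, then $\tilde w=w(0)$.
- If $b_i=t(\theta)$ for some $\theta$, then $\tilde w=w(\theta)$ and $i\in F$.
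- If $b_i>t(1)$, then $\tilde w=w(1)$.

In each case $(b_i-h_i'\tilde w)_+=(b_i-t(1))_+$. Averaging over $b_i$ therefore gives
$$\mathbb E\,4(b_i-h_i'\tilde w)_+=\chi(t(1)),\qquad \mathbb P(i\in F)=\tfrac12\big([t(1)]-[t(0)]\big).$$
Since $(1-t)^2$ has Lipschitz constant $4$ on $[-1,1]$,
$$\psi(t(0))\le\psi(t(1))+8\,\mathbb P(i\in F)\le\mathbb E\,4(b_i-h_i'\tilde w)_++8\,\mathbb P(i\in F).$$
Average over the other margins and sum over $i$. The left side of (17) is then at most $\mathbb E\min\tilde J+8\,\mathbb E|F|$. By (14), $\mathbb E\min\tilde J$ is at most the minimum in (17).

Almost surely the vectors $h_i$, $i\in F$, are linearly independent. Otherwise $b$ would lie in one of finitely many proper subspaces. Hence $|F|\le d$, and the solution $u$ of (16) is unique. It remains to show that $\mathbb E|F|\le3d_K$.

For each sign pattern of $b-H\tilde w$, the optimality conditions show that the margins producing this pattern form a convex set. So the pattern is locally constant at almost every $b$. There $K_{FF}u_F=b_F+\text{const}$, and thus $\partial u_i/\partial b_i=(K_{FF}^{-1})_{ii}$ for $i\in F$. By (16), $u_i$ is nondecreasing in $b_i$ and lies in $[0,2]$. The density of $b_i$ is $\frac12$, so
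$$\mathbb E\big[\mathbf 1_{i\in F}\,(K_{FF}^{-1})_{ii}\big]\le1.\tag{19}$$

Split $K=K^++K^-$ spectrally, where $K^+$ contains the $k$ eigenvalues greater than $2$. For $\epsilon>0$, let $Z$ be the diagonal matrix with $Z_{ii}:=K^-_{ii}+\epsilon$. The matrix $Y:=Z_{FF}^{-1/2}K_{FF}Z_{FF}^{-1/2}$ is the sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $|F|$. If $|F|>k$, its $|F|-k$ smallest eigenvalues therefore sum to at most $|F|$. Applying $1/\mu\ge2-\mu$ to them gives
$$\operatorname{tr}Y^{-1}\ge|F|-2k,$$
which is trivially true if $|F|\le k$. By (19), $\mathbb E\operatorname{tr}Y^{-1}\le\operatorname{tr}Z$. Letting $\epsilon\to0$, we obtain
$$\mathbb E|F|\le2k+\operatorname{tr}K^-=\sum_j\min\{2,\lambda_j(K)\}\le3d_K.$$
This proves (17). The remaining assertions follow as in (3). □

Since $\chi$ grows only linearly, an outlier is charged in proportion to its distance from the plane, as it is in the 1-norm machine.

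The order $d/m$ is optimal for all learning methods when $m\ge d$, by a standard example. Let $\phi(x)$ be uniform on $d$ orthogonal vectors, and draw the $d$ label probabilities independently and uniformly from $[0,1]$. A probability observed $k$ times has expected posterior variance $1/(6(k+2))$. By Jensen's inequality, the squared test error of any method exceeds $R_*$ by at least $2d/(3(m+2d))$ on average. On the other hand, $R_\nu\to R_*$ as the $d$ vectors are lengthened.

## 6. Few Support Vectors for Nonlinear Kernels

For a nonlinear kernel, the cost of evaluating a classifier is proportional to the number of points in its expansion. We reduce this number as follows.

*Reduced DSVM.* Draw a subset $B$ of the training points with probability proportional to
$$\det\,(2\nu K+\nu^2K^2)_{BB},$$
where the empty determinant is one. Then minimize (15), using all training points, over $V_B:=\operatorname{span}\{h_i:i\in B\}$.

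Restricting a kernel machine to a random subspace is well established (Lee and Mangasarian, 2001; Rudi et al., 2015; Della Vecchia et al., 2024). The guarantees in the last two works use bounded kernels and logarithmic oversampling, and ours needs neither. The determinant identity below is that of volume sampling (Deshpande et al., 2006; Dereziński et al., 2020).

**Theorem 6 (Reduced DSVM)** *For every positive semidefinite kernel, every $\nu>0$ and $m$ independent points from any distribution, $\mathbb E|B|\le2\bar d$. The output $\hat w$ of reduced DSVM satisfies*
$$\mathbb ER(\hat w)-R_*\le5\,(R_\nu-R_*)+\frac{216\,\bar d}{m+1}.$$

**Proof** Fix $m+1$ points and work in their span. Put $\Sigma:=H'H$, $M:=2I+\Sigma$ and $G:=HMH'=(I+K)^2-I$. The subset has the law $P(B)=\det G_{BB}/\det(I+G)$, and
$$\mathbb E_P|B|=\operatorname{tr}\big(I-(I+K)^{-2}\big)\le2d_K.$$
The same computation for $m$ points proves the first claim.

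Let $w$ minimize $J$, and let $\delta_B:=\min_{v\in V_B}(v-w)'M(v-w)$. Since $\nabla J(w)=0$, we have $J(v)\le J(w)+(v-w)'(I+\Sigma)(v-w)$. Thus $\min_{V_B}J\le J(w)+\delta_B$.

The product $\delta_B\det G_{BB}$ is the Gram determinant of $w$ and the points of $B$ in the inner product $M$. Summing these principal minors gives
$$\mathbb E_P\,\delta_B=\frac1{\det(I+G)}\det\begin{bmatrix}I+G&HMw\\w'MH'&w'Mw\end{bmatrix}=w'M(I+\Sigma)^{-2}w\le2\|w\|^2.$$

Let $f_i(B)\in[0,4]$ be the expected value of $\psi$ at point $i$ when DSVM is trained over $V_B$ without that point. Apply (17) to the points projected onto $V_B$. This gives $\sum_if_i(B)\le\min_{V_B}J+8|B|$.

When point $i$ is withheld, the subset is drawn from a different law $P_i$. Deleting the point decreases $M$, so no principal minor of $G$ increases. It multiplies $\det(I+G)$ by $q_i:=\big((I+K)^{-1}\big)_{ii}^2$. Hence $P\ge q_iP_i$, and $\sum_i(1-q_i)\le2d_K$. It follows that
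$$\sum_i\mathbb E_{P_i}f_i\le\sum_i\big(\mathbb E_Pf_i+4(1-q_i)\big)\le J(w)+2\|w\|^2+24d_K.\tag{20}$$

Let $J_2$ be the minimum of (1) with $\nu=2$. Then $J_2\le J(w)-\frac12\|w\|^2$, so the right side of (20) is at most $5J(w)-4J_2+24d_K$. Doubling $\nu$ at most doubles $d_K$. Applying (17) with $\nu=2$, together with (3) and $R\ge R_*$, therefore gives $\mathbb EJ_2\ge(m+1)R_*-48\bar d$. Taking expectations in (20) and using (3) completes the proof. □

## 7. Conclusion

The squared penalty of LSVM does have a statistical price, and we have found its exact worst-case order. Relative to the optimal remainder $d/m$, it is a factor $\min\{\log(m/d),\log\log\rho\}$, for $d\ge5$ and large $m/d$ and $\rho$. This factor grows only when the scale of the data grows doubly exponentially, which is consistent with the good test results reported for LSVM. The number of support vectors does not enter the leave-one-out bound; only their effective dimension does.

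Random margins remove the price altogether. One quadratic program then attains the optimal remainder for every distribution, whether or not the data are separable, bounded or well described by a plane.

Our risk bounds hold in expectation. We have not optimized their constants or tested DSVM numerically. Future work includes bounds that hold with high probability, dithered machines for several classes, and ways to draw the subset of Section 6 without forming the whole kernel matrix.
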